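\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\TT}{\mathbb T}
\newcommand{\RR}{\mathbb R}

\title{Sharp thresholds for synchronization on random graphs\\ with exponential interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ points on a circle that attract along the edges of a graph, with a strength proportional to $e^{\beta t}$ when their inner product is $t$. For $\beta=0$ this is the Kuramoto model, which synchronizes on random graphs as soon as they are connected. For $\beta>0$ it is a model of self-attention, which synchronizes on the complete graph. \citet{crmb} ask which graphs synchronize for which $\beta$.

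What happens on a random graph? We show that synchronization is lost and then regained as $\beta$ grows, and we locate both transitions. If the mean degree $d$ lies between $(1+\eps)\log n$ and $n^{1/2-\eps}$, spurious local maxima appear at $\beta\sim\log d$ and disappear at $\beta\sim n^2/4\pi^2$. If the edge probability $p$ is constant, the first transition moves to $\log\beta\sim4\sqrt{2\log n}\,\log\frac1{1-p}$.

We also prove three deterministic results. Sufficiently good expanders synchronize at any given $\beta$. The critical connectivity is $1-\Theta(\beta^{-1/2})$. The exact threshold beyond which every connected graph on $n\ge5$ vertices synchronizes is $\cos(2\pi/n)/\sin^2(2\pi/n)$.
\end{abstract}

\section{Introduction}

Following a question of \citet{crmb}, we study gradient ascent on
\begin{equation}\tag{P}\label{P}
f(\theta)=\sum_{ij\in G}\varphi_\beta\big(\cos(\theta_i-\theta_j)\big),\qquad \varphi_\beta'(t)=e^{\beta(t-1)},\qquad \theta_1,\dots,\theta_n\in\TT=\RR/2\pi\mathbb Z .
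\end{equation}
The sum runs over the edges of a connected graph $G$ with adjacency matrix $W=(w_{ij})$, and $\beta\ge0$ is an inverse temperature. The function $f$ is largest at the \emph{synchronized} states $\theta_1=\dots=\theta_n$. When $\beta=0$, the flow is the homogeneous Kuramoto model. When $\beta>0$ and $G$ is complete, it is the self-attention model of \citet{glpr}. A general $G$ plays the role of a symmetric attention mask.

On spheres of dimension two or more, the flow synchronizes from almost every initialization, for all connected $G$ and all $\beta\ge0$ \citep{mtg}. On the circle, three special cases have been studied.
\begin{itemize}
\item For $\beta=0$, good expanders and connected random graphs synchronize \citep{abksst,jms}.
\item Complete graphs synchronize for $\beta\le1$ \citep{crmb}, and in fact for all $\beta\ge0$ \citep{pry}.
\item For $\beta\ge n^2/\pi^2$, every connected graph synchronizes \citep{glpr,crmb}.
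\end{itemize}
The first open question of \citet{crmb} concerns the remaining pairs $(G,\beta)$. The three cases suggest that a random graph should synchronize at every $\beta$. We show that it does not, and we determine the range of $\beta$ in which it fails.

\subsection*{Benign landscapes and traps}

A critical point of $f$ is \emph{second-order critical} if its Hessian is negative semidefinite. We call $f$ \emph{benign} if all such points are synchronized. In that case the flow synchronizes from almost every initialization \citep[App.~A]{glpr}. A \emph{trap} is a non-synchronized critical point whose Hessian is negative definite modulo global rotation. The rotations of a trap attract an open set of initializations. Neither notion depends on the Riemannian metric, so our results also cover the dynamics with softmax normalization.

\subsection*{Two phase transitions, and three deterministic criteria}

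In the next two theorems, $G\sim G(n,p)$ is an Erd\H os--R\'enyi graph. The conclusions hold with probability tending to one as $n\to\infty$, simultaneously for all $\beta$.

\begin{theorem}[Sparse random graphs]\label{thm:sparse}
Fix $\eps>0$ and assume $(1+\eps)\log n\le d:=np\le n^{1/2-\eps}$.
\begin{enumerate}
\item[(a)] If $0\le\beta\le(1-\eps)\log d$, then $f$ is benign.
\item[(b)] If $(1+\eps)\log d\le\beta\le(1-\eps)n^2/4\pi^2$, then $f$ has a trap.
\item[(c)] If $\beta\ge n^2/4\pi^2$, then $f$ is benign.
\end{enumerate}
Parts (a) and (c) do not need the upper bound on $d$.
\end{theorem}

Here is the intuition for $\log d$. Edges longer than about $\beta^{-1/2}$ destabilize a configuration, although the longest ones do so very weakly. Take two antipodal clusters $A$ and $B$, held together by $s$ paths that go around the circle. The other neighbors of a path vertex close to $A$ must be placed far away, in $B$. So $B$ needs about $sd$ vertices, and these send about $sd^2$ edges to $A$. Each such edge contributes $-e^{-2\beta}$ to the stiffness of the configuration, while the paths contribute about $s$. The two balance when $e^\beta=d$. Part (a) shows that no other configuration does better.

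Dense graphs resist for much longer, but they too fail. The case $p=1/2$ below describes almost all graphs.

\begin{theorem}[Dense random graphs]\label{thm:dense}
Fix $p\in(0,1)$ and $\eps>0$, and let $b_n=4\sqrt{2\log n}\,\log\frac1{1-p}$.
\begin{enumerate}
\item[(a)] If $0\le\beta\le e^{(1-\eps)b_n}$, then $f$ is benign.
\item[(b)] If $e^{(1+\eps)b_n}\le\beta\le(1-\eps)n^2/4\pi^2$, then $f$ has a trap.
\item[(c)] If $\beta\ge n^2/4\pi^2$, then $f$ is benign.
\end{enumerate}
\end{theorem}

Both parts (a) come from a deterministic analysis. Call $G$ a \emph{$(d,\rho,K)$-expander} if its degrees lie in $[d/K,Kd]$ and $\|W-\frac dn\one\one^\top\|\le\rho d$ in operator norm.

\begin{theorem}[Expanders]\label{thm:exp}
For each $K\ge1$ there is $c>0$ such that, for all $\beta\ge0$, the function $f$ is benign on every $(d,\rho,K)$-expander with $\rho\le c\,(1+\beta)^{-1/3}e^{-2\beta/3}$.
\end{theorem}

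For example, non-bipartite $d$-regular Ramanujan graphs of any size synchronize for $\beta\le(\frac34-o_d(1))\log d$. Exponential dependence on $\beta$ is necessary: by Theorem~\ref{thm:sparse}(b), the exponent $2/3$ cannot be lowered below $1/2$.

\begin{theorem}[Critical connectivity]\label{thm:deg}
There are absolute constants $c,C>0$ such that the following holds for all $\beta\ge0$. If every vertex is non-adjacent to at most $cn/\sqrt{1+\beta}$ other vertices, then $f$ is benign. For every $n\ge C\sqrt{1+\beta}$, there is a connected graph with a trap in which every vertex is non-adjacent to at most $Cn/\sqrt{1+\beta}$ others.
\end{theorem}

Finally, \citet{crmb} ask whether connectivity alone suffices for $1<\beta<n^2/\pi^2$. Taking $k=n$ in the next theorem gives the exact threshold. It also proves both parts (c) above, since $\beta_n<n^2/4\pi^2$.

\begin{theorem}[Large $\beta$]\label{thm:cyc}
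For $k\ge4$, let $\beta_k=\cos(2\pi/k)/\sin^2(2\pi/k)$. If $G$ is connected, has no cycle longer than $k$, and $\beta>\beta_k$, then $f$ is benign. This holds with arbitrary positive edge weights. If $0\le\beta<\beta_k$, the $k$-cycle has a trap.
\end{theorem}

\section{Further related work}

For $\beta=0$, the landscape of random graphs was studied by \citet{lxb}. \citet{abksst} reached the connectivity threshold through a theorem on expanders, and \citet{jms} proved the hitting-time version. Theorem~\ref{thm:exp} extends that expander theorem to all $\beta$, without its explicit constants. The proofs for $\beta=0$ start from the fact that most points lie near their mean. For large $\beta$ this is not available, because many well separated clusters can be very nearly second-order critical. We work instead in a neighborhood of the heaviest cluster.

The critical connectivity for $\beta=0$ has a long history. See \citet{kst}, \citet{lz}, and the recent preprint arXiv:2612.25900, which reports its exact value. The classical traps are twisted states on circulant graphs \citep{wsg}, and the examples in Theorems~\ref{thm:deg} and~\ref{thm:cyc} are of that kind. \citet{cgm} show that random cubic graphs fail to synchronize at $\beta=0$.

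For $\beta>0$, the closest works are \citet{crmb} and \citet{pry}, and Lemma~\ref{lem:rigid} builds on both. In particular, the integration by parts between consecutive atoms in its proof is the idea of \citet{pry}. On complete graphs, separated clusters are metastable \citep{gkpr}. Our constructions show that missing edges can make them stable. \citet{clpr} also find a logarithmic critical scale for $\beta$, in the different problem of contraction by one attention layer.

\section{Optimality conditions and basic tools}

Write $|x|\in[0,\pi]$ for the distance from $x\in\TT$ to $0$, and $\theta_{ij}=\theta_i-\theta_j$. The \emph{length} of an edge $e=ij$ is $|e|=|\theta_{ij}|$. We write $e(S)$ for the number of edges inside $S$, $e(S,T)$ for the number between disjoint sets, and $\osc u=\max u-\min u$. We assume $\eps\le1/10$ without loss of generality. Constants $c,C>0$ may change from line to line. They may depend on $\eps$ and $K$ (and on $p$ in Theorem~\ref{thm:dense}), but never on $n$ or $\beta$. Asymptotics in $n$ are uniform over the stated ranges of $\beta$.

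Define
\[
E(x)=e^{\beta(\cos x-1)},\qquad F(x)=E(x)\sin x,\qquad h(x)=F'(x)=(\cos x-\beta\sin^2x)E(x).
\]
A point $\theta$ is second-order critical exactly when
\begin{align}
\textstyle\sum_j w_{ij}F(\theta_{ij})&=0&&\text{for all }i,\tag{C1}\label{C1}\\
\textstyle\sum_{ij\in G} w_{ij}h(\theta_{ij})(\alpha_i-\alpha_j)^2&\ge0&&\text{for all }\alpha\in\RR^n.\tag{C2}\label{C2}
\end{align}
Let $\tau\in(0,\pi/2]$ solve $\cos\tau=\beta\sin^2\tau$. Then $0<h\le1$ on $[0,\tau)$ and $h<0$ on $(\tau,\pi]$. We have $\tau\asymp(1+\beta)^{-1/2}$ and $\beta\tau^2<1$, with $\beta\tau^2\to1$ as $\beta\to\infty$. The following hold with absolute constants:
\begin{gather}
|F(\tau x)|/\tau+|h(\tau x)|\le Ce^{-cx^2}\quad\text{and}\quad E(\tau x)\ge e^{-x^2/2}\qquad\text{for }|x|\le\pi/\tau,\label{K1}\\
F(x)\ge cx\ \text{ on }[0,\min(5\tau,0.9\pi)],\qquad\qquad h\le-cE\ \text{ on }[1.2\tau,\pi].\label{K2}
\end{gather}
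The first three follow from $2x^2/\pi^2\le1-\cos x\le x^2/2$. For the last, $\beta\sin^2x-\cos x$ is concave in $\cos x$, so it suffices to check the endpoints. Its value at $\pi$ is $1$. Its value at $1.2\tau$ is positive, continuous in $\beta$, and tends to $0.44$.

Orient each edge with $0<|e|<\pi$ counterclockwise along its short arc, and give it the flow $F_e=w_eF(|e|)>0$. Condition \eqref{C1} says that this flow is a circulation. It is therefore a positive combination of directed simple cycles, each of which winds at least once around $\TT$. In particular, the total flow $\sigma$ over an unoccupied point of $\TT$ does not depend on that point, and $\sum_eF_e|e|=2\pi\sigma$.

\begin{lemma}\label{lem:gap}
Let $G$ be connected, and let $\theta$ be second-order critical and not synchronized. Then $\sigma>0$, so the points do not lie in an arc shorter than $\pi$. As $\beta\to\infty$, every empty arc has length at most $(1+o(1))\tau$, uniformly in $G$ and $\theta$.
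\end{lemma}
\begin{proof}
If $\sigma=0$, all edges have length $0$ or $\pi$. The points then occupy two antipodal positions, and the indicator of one position violates \eqref{C2}.

Now fix an unoccupied $x$ and let $\alpha_i$ be the representative of $\theta_i$ in $(x,x+2\pi)$. On $(0,\pi)$ we have $h=gF$ with $g(t)=\cot t-\beta\sin t\le1/t$. Antipodal edges contribute negatively to \eqref{C2}. Oriented edges that do not pass over $x$ contribute at most $\sum_e F_e|e|=2\pi\sigma$. An edge over $x$ contributes $F_e\,g(|e|)(2\pi-|e|)^2$. Since $\pi^2>2\pi$, some edge over $x$ has $g(|e|)>-1$.

For $\beta\ge1$ we have $g\le-1$ on $[\pi/2,\pi)$. Also $g$ decreases on $(0,\pi/2]$, and $g((1+a)\tau)\to-\infty$ for fixed $a>0$. So this edge has length at most $(1+o(1))\tau$, and it spans the empty arc containing $x$.
\end{proof}

We use the following standard properties of random graphs, proved in Appendix~\ref{app:rg}.

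\begin{lemma}\label{lem:rg}
Let $d=np\ge(1+\eps)\log n$. There is $K=K(\eps)$ such that, with probability tending to one:
\begin{enumerate}
\item[(R1)] $G$ is a $(d,K/\sqrt d,K)$-expander;
\item[(R2)] $e(S)\le(4p|S|+3\log d)|S|$ for all $S$;
\item[(R3)] $e(S,T)\ge p|S||T|/2$ for all disjoint $S,T$ with $p|S|,p|T|\ge40\log d$;
\item[(R4)] if $d\le n^{1/2-\eps}$, any two distinct vertices have at most $K$ common neighbors and are joined by at most $d/(\log n)^{2/3}$ paths with three edges.
\end{enumerate}
\end{lemma}

\section{Sufficient conditions for synchronization: Theorems~\ref{thm:sparse}(a), \ref{thm:dense}(a) and \ref{thm:exp}}

The argument has three steps. First, a measure that nearly satisfies the optimality conditions of the complete graph has an isolated cluster. Second, on an expander, very few vertices can sit in an annulus around that cluster. Third, those vertices are too few to hold the cluster to the rest of the graph. The first step is proved in Appendix~\ref{app:cluster}.

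\begin{lemma}[An isolated cluster]\label{lem:cluster}
For each $\delta\in(0,\frac1{10}]$ there is $\eta>0$ such that the following holds for all $\beta\ge0$. Let $\mu$ be a probability measure on $\TT$, and let $M\ge\tau/\pi$ be the largest mass of a closed arc of length $2\tau$. Assume that
\begin{enumerate}
\item[(i)] $\mu\{x:|F*\mu(x)|>\eta\tau^2\}\le\eta\tau$, and
\item[(ii)] $\iint h(x-y)(\alpha(x)-\alpha(y))^2\,d\mu\,d\mu\ge-\eta\tau\big(\tau+\int\alpha^2d\mu\big)$ for all continuous $\alpha:\TT\to[-1,1]$.
\end{enumerate}
Then, after a rotation, $\mu\{|x|\le\delta\tau\}\ge(1-\delta)M$ and $\mu\{\delta\tau<|x|\le\tau/\delta\}\le\delta M$.
\end{lemma}

Let $R=4$ if $\tau\le1/2$ and $R=3/2$ otherwise. With $r_i=|\theta_i|/\tau$, define the cluster, the annulus and the far set by
\[
Q=\{i:r_i\le\delta\},\qquad X=\{i:0.3<r_i\le R\},\qquad Z=\{i:r_i>R\}.
\]

\begin{lemma}[The annulus is nearly empty]\label{lem:annulus}
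For each $K$ there are $\delta,c,C>0$ with the following property. Let $G$ be a $(d,\rho,K)$-expander with $\rho\le c\tau^3$, and let $\theta$ be second-order critical and not synchronized. Then, after a rotation,
\[
|Q|\ge\frac{\tau n}{2\pi},\qquad Z\ne\emptyset,\qquad |X|\le\frac{C\rho^2}{\tau}|Z|.
\]
\end{lemma}
\begin{proof}
We choose $\delta$ small in terms of $K$, and then $c$ small in terms of $\delta$. Let $\Delta=W-\frac dn\one\one^\top$. The Laplacian $L$ of $G$ satisfies
\begin{equation}\label{lap}
u^\top Lu\ge\Big(\frac dK-\rho d\Big)\|u\|^2-\frac dn(\one^\top u)^2 .
\end{equation}
In particular, $G$ is connected.

\emph{Step 1: the cluster.} The function $\varphi_\beta'$ has nonnegative Taylor coefficients, and $h=-(\varphi_\beta\circ\cos)''$. So the Fourier coefficients of $h$ satisfy $\hat h_k\ge0$, $\hat h_0=0$ and $\sum_k\hat h_k=h(0)=1$. Consequently $\sum_k|\hat F_k|\le1$ too. Multiplying $\Delta_{ij}$ by $e^{\mathrm ik\theta_{ij}}$ is a unitary conjugation. Hence the matrices $(\Delta_{ij}h(\theta_{ij}))$ and $(\Delta_{ij}F(\theta_{ij}))$ have norm at most $\rho d$.

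Let $\mu$ be the empirical measure of $\theta$. By \eqref{C1}, $\int|F*\mu|^2d\mu\le\rho^2$. By \eqref{C2}, the double integral in (ii) is at least $-4\rho$. Since $\rho\le c\tau^3$, Lemma~\ref{lem:cluster} applies. It provides the rotation and the bound on $|Q|$.

\emph{Step 2: a first bound on $|X|$.} Let $i\in X$. By \eqref{K2}, the terms $F(\theta_{ij})$ with $r_j\le0.2$ all have the same sign and have size at least $c\tau$. By \eqref{K1}, every term has size at most $C\tau e^{-cr_j^2}$. So there are absolute constants $c_0,C_0$ for which \eqref{C1} implies
\begin{equation}\label{y}
(Wy)_i\le0\ \text{ for all }i\in X,\qquad\text{where}\quad y_j=\begin{cases}1&j\in Q,\\-C_0e^{-c_0r_j^2}&j\notin Q.\end{cases}
\end{equation}
Each arc of length $2\tau$ holds at most $Mn$ points. With Lemma~\ref{lem:cluster} and $\delta$ small, this gives $\one^\top y\ge Mn/2$ and $\|y\|^2\le CMn$. Thus $|(\Delta y)_i|\ge dM/2$ on $X$, and
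\[
|X|\le C\rho^2n/M\le C\rho^2n/\tau .
\]
If $|Z|\ge\delta n$, we are done. Otherwise $|Q^c|\le2\delta n$, which we now assume.

\emph{Step 3: comparing $X$ with $Z$.} Let $Y=\{i:r_i>0.2\}$. The force balance of Step 2 shows that each $i\in X$ has at least $c_1d/K$ neighbors in $Y$, with $c_1$ absolute. Since $\frac dn|Y|\le2\delta d\le c_1d/2K$, we have $(\Delta\one_Y)_i\ge c_1d/2K$ on $X$. Therefore
\begin{equation}\label{XY}
|X|\le C\rho^2|Y|.
\end{equation}
Represent the angles in $(-\pi,\pi]$ and set $u_i=\operatorname{sign}(\theta_i)\min\{1,(10r_i-1)_+\}$. By \eqref{C1},
\[
\sum_{ij\in G}F(\theta_{ij})(u_i-u_j)=0 .
\]
An edge with both ends outside $X\cup Z$ contributes at least $c\tau(u_i-u_j)^2$. There are at most $Kd(|X|+|Z|)$ other edges, and each contributes at least $-C\tau$. Hence $u^\top Lu\le Cd(|X|+|Z|)$.

On the other hand, $u$ is supported on at most $2\delta n$ vertices and $|u|=1$ on $Y$. So \eqref{lap} gives $u^\top Lu\ge d|Y|/2K$. With \eqref{XY} we get $|X|\le C\rho^2(|X|+|Z|)$, and thus $|X|\le C\rho^2|Z|$. If $Z$ were empty then $X$ would be empty too, contradicting Lemma~\ref{lem:gap}.
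\end{proof}

\begin{lemma}[Cutting through the annulus]\label{lem:cut}
In the setting of Lemma~\ref{lem:annulus}, with $c$ small enough, we have $\tau\le1/2$, $X\neq\emptyset$, and
\begin{equation}\label{cut}
\sum_{i\in Q,\,j\in Z}w_{ij}E(\theta_{ij})\le C\,e(X),\qquad\qquad e^{-2\beta}\tau^2\le\frac{C\rho^2}{d}\,\frac{e(X)}{|X|}.
\end{equation}
\end{lemma}
\begin{proof}
Let $S=\{i:r_i\le2\}$ if $\tau\le1/2$, and $S=\{i:r_i\le0.3\}$ otherwise. Let $N$ count the edges leaving $S$ that are shorter than $\tau$. Edges from $S$ to $Z$ have length at least $1.2\tau$. So \eqref{C2} with $\alpha=\one_S$, together with \eqref{K2}, gives
\[
e^{-2\beta}e(S,Z)\le\sum_{i\in S,\,j\in Z}w_{ij}E(\theta_{ij})\le CN .
\]
By \eqref{lap}, $e(Z,Z^c)\ge\frac d{2K}|Z||Q|/n$. Hence $e(S,Z)\ge e(Z,Z^c)-Kd|X|\ge cd\tau|Z|$, and so $e^{-2\beta}d\tau|Z|\le CN$.

If $\tau>1/2$, then $\beta<4$ and each edge counted by $N$ has an end in $X$. Then $N\le Kd|X|\le Cd\rho^2|Z|$, which is impossible for small $\rho$. So $\tau\le1/2$. Each edge counted by $N$ now has both ends in $X$, so $0<N\le e(X)$. Both inequalities follow, the second using $|Z|\ge c\tau|X|/\rho^2$.
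\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
The hypothesis makes $\rho/\tau^3$ as small as we wish. If $f$ is not benign, the two lemmas apply. Expansion gives $e(X)/|X|\le\rho d+d|X|/n\le C\rho d$. Then \eqref{cut} gives $e^{-2\beta}\tau^2\le C\rho^3$, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}(a)]
By (R1), the lemmas apply with $\rho=K/\sqrt d$, because $1/\tau\le C\sqrt{\log d}$. If $f$ is not benign, then $p|X|\le C/\tau$, so $e(X)/|X|\le C\log d$ by (R2). Now \eqref{cut} gives $e^{2\beta}\ge cd^2/(\log d)^2$. This fails for large $n$ when $\beta\le(1-\eps)\log d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}(a)]
By Theorem~\ref{thm:sparse}(a) we may assume $\beta\ge\frac12\log n$. Let $k=\lceil(2-\eps)\sqrt{2\log n}\rceil$. Since $n(1-p)^k=n^{1-o(1)}$, Chernoff's bound and a union bound show that, with probability tending to one, any $k$ vertices have at most $2n(1-p)^k$ common non-neighbors.

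Suppose $f$ is not benign. The lemmas apply, since $\rho=O(n^{-1/2})$ and $\tau=n^{-o(1)}$. They give $|X|\le C/\tau$, so $e(X)\le n^{o(1)}$. Let $R_1=(1-\eps/4)\sqrt{2\log n}$, and note that $R_1\tau<2$. By \eqref{cut} and \eqref{K1}, a vertex $j$ with $4<r_j\le R_1$ has at most
\[
n^{o(1)}e^{(R_1+1)^2/2}\le n^{1-\eps/4}
\]
neighbors in $Q$. By Lemma~\ref{lem:gap}, applied on both sides of $Q$, there are at least $(2-o(1))R_1\ge k$ such vertices. Choosing $k$ of them, we get
\[
\frac{\tau n}{2\pi}\le|Q|\le2n(1-p)^k+kn^{1-\eps/4}\le3n(1-p)^k .
\]
Hence $\log\beta\ge2k\log\frac1{1-p}-O(1)\ge(1-\eps/2)b_n-O(1)$, a contradiction.
\end{proof}

\section{Obstacles to synchronization: Theorems~\ref{thm:sparse}(b) and \ref{thm:dense}(b)}

We place the vertices so that a connected spanning subgraph $H$, the \emph{skeleton}, has only short edges, while all other edges are long. We then correct this placement into a trap. The size of an edge outside the skeleton is measured by its \emph{load}
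\[
\omega_e=(2+\beta)\,E\big((|e|-\tau)_+\big),
\]
which bounds $|F|+|h|$ within distance $\tau$ of $|e|$.

\begin{lemma}[Correction]\label{lem:corr}
There are $c_*,a>0$, depending only on $\eps$, such that the following holds for $\beta\ge1$. Let $\theta^0$ be a configuration in which all edges of a connected spanning subgraph $H$ have length at most $(1-\eps/4)\tau$. Let $\gamma$ be a positive vector with
\[
\gamma_i\ge\Big|\sum_{j:\,ij\in H}F(\theta^0_{ij})\Big|+\sum_{j:\,ij\in G\setminus H}\omega_{ij}.
\]
Assume that, for every Laplacian $L$ of $H$ with edge weights in $[c_*,1]$,
\begin{equation}\label{apriori}
|Lu|\le\gamma\ \text{ entrywise}\quad\Longrightarrow\quad\osc u\le a\tau .
\end{equation}
Then $f$ has a critical point $\theta^0+u$ with $\osc u\le a\tau$ whose Hessian is negative definite modulo rotation.
\end{lemma}
\begin{proof}
Choose $c_*$ so that $h\ge c_*$ on $[0,(1-\eps/8)\tau]$ for all $\beta\ge1$, and let $a=\min(\eps/8,c_*/4)$. For $u\perp\one$ with $\osc u\le a\tau$, write
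\[
-\nabla f(\theta^0+u)=L_uu-g(u).
\]
Here $L_u$ is the Laplacian of $H$ with weights $\int_0^1h(\theta^0_{ij}+t(u_i-u_j))\,dt\in[c_*,1]$. The remainder satisfies $g(u)\perp\one$ and $|g(u)|\le\gamma$. By \eqref{apriori}, the continuous map $u\mapsto L_u^+g(u)$ preserves this compact convex set of vectors $u$. Brouwer's theorem gives a fixed point, and hence a critical point.

Let $L_1$ be the unweighted Laplacian of $H$, and let $\lambda$ be the least positive eigenvalue of $L_1v=\lambda\operatorname{diag}(\gamma)v$. Normalize $\|v\|_\infty=1$. The vector $v$ changes sign, so \eqref{apriori} applied to $v/\lambda$ gives $1/\lambda\le a\tau$. For nonzero $\alpha$ with $\gamma^\top\alpha=0$, it follows that
\[
\sum_{ij\in G\setminus H}\omega_{ij}(\alpha_i-\alpha_j)^2\le2\sum_i\gamma_i\alpha_i^2\le2a\tau\,\alpha^\top L_1\alpha<c_*\,\alpha^\top L_1\alpha .
\]
So the form in \eqref{C2} is positive on all nonconstant vectors.
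\end{proof}

In both constructions, the skeleton goes around the circle in $\ell$ equal steps. We take the least admissible $\ell$ with $2\pi/\ell\le(1-\eps/4)\tau$, where admissibility is a divisibility condition. In the stated ranges of $\beta$, this gives
\begin{equation}\label{ell}
2\pi/\ell=(1-\eps/4-o(1))\tau,\qquad \ell\asymp\sqrt\beta\to\infty,\qquad\ell\le(1-\eps/5)n .
\end{equation}
Let $m_0=\lceil10\sqrt{\log n}\rceil$. Since $1-\cos x\ge0.4x^2$ on $[0,\pi/2]$, we have:
\begin{equation}\label{tiny}
\text{if $m_0\le\ell/4$, an edge of length at least $m_0$ steps has load at most $n^{-28}$.}
\end{equation}

\subsection*{Dense graphs: many clusters on one cycle}

\begin{proof}[Proof of Theorem~\ref{thm:dense}(b)]
Let $m=\lceil(1+\eps/2)\sqrt{2\log n}\rceil$ if $\log\beta\le(\log n)^{2/3}$, and let $m=m_0$ otherwise. Require $\ell$ to be a multiple of $3m$. At most $2n$ pairs $(\ell,m)$ occur, so it suffices that the construction fail with probability $o(1/n)$ for each pair.

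\emph{The cycle.} We find a cycle $(v_t)_{t\in\mathbb Z/\ell}$ with no chord between positions at cyclic distance at most $m$. Split the vertices into $3m$ nearly equal parts $V_1,\dots,V_{3m}$. In round $j$, fill the positions $t\equiv j\pmod{3m}$ one at a time. For each, take the first unused vertex of $V_j$ that has the required adjacencies and non-adjacencies to the vertices already placed within $m$ positions.

No pair of vertices is examined twice. At each step there are at least $\eps n/20m$ candidates, and each qualifies independently with probability at least $\min(p,1-p)^{2m}=n^{-o(1)}$. So the procedure fails with probability at most $\exp(-n^{1-o(1)})$.

\emph{The clusters.} Call $v_t$ an \emph{anchor} if $3m$ divides $t$. An anchor \emph{accepts} a vertex $v$ off the cycle if $v$ is adjacent to the anchor and to no other cycle vertex within $m$ positions of it. If $v$ is never selected, the procedure builds the same cycle as it does in $G-v$, and the latter cycle is independent of the edges at $v$. So the probability that $v$ is left over and accepted by no anchor is at most
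\[
\exp\Big(-\frac{\ell}{3m}\,p(1-p)^{2m}\Big)\le\exp\big(-e^{c\sqrt{\log n}}\big).
\]
The inequality uses $\log\ell\ge\frac12\log\beta$. For the first choice of $m$, this is at least $\frac{1+\eps}2b_n$, while $2m\log\frac1{1-p}=\frac{1+\eps/2}2b_n+O(1)$. For the second, $\log\ell\gg m$. Thus every remaining vertex can be assigned to an anchor that accepts it.

\emph{The trap.} Put $v_t$ at angle $2\pi t/\ell$, and put every other vertex at the angle of its anchor. Let $H$ consist of the cycle and all edges of length zero. The forces along $H$ cancel at each vertex.

At most $n\ell$ edges outside $H$ touch the cycle, and these are longer than $m$ steps. The other edges outside $H$ are at least $3m$ steps long. For the first choice of $m$, the loads of the two kinds are at most
\[
n^{-(1+\eps/2)^2(1-\eps/4)^2+o(1)}\le n^{-1-\eps/3}\qquad\text{and}\qquad n^{-9},
\]
and $\ell=n^{o(1)}$. For the second choice, use \eqref{tiny}. In both cases we can take $\|\gamma\|_1=o(\ell^{-2})$.

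If $|Lu|\le\gamma$, summing $Lu$ over a superlevel set of $u$ shows that $c_*|u_i-u_j|\le\|\gamma\|_1$ on each edge of $H$. The diameter of $H$ is at most $\ell$, so $\osc u=o(1/\ell)=o(\tau)$. Lemma~\ref{lem:corr} gives a trap.
\end{proof}

\subsection*{Sparse graphs: two clusters joined by many paths}

To reach the constant in $\log d$, we need a cluster $B$ that is internally well connected but has only about $d$ vertices per path. The construction is deterministic given (R1)--(R4). Require $\ell$ to be even, and set
\[
m=\min\{\lfloor\ell/4\rfloor-1,\ m_0\},\qquad D=m\log d .
\]
Then $m=o(D)$, $\log d=o(D)$ and $D=o(d)$.

Consider a path $v_0,\dots,v_\ell$, and measure distances between its indices modulo $\ell$. Its \emph{end window} consists of the vertices whose index is within $m$ of $0$. Its \emph{middle window} consists of those within $m$ of $\ell/2$. The windows are at least two steps apart. Call the path a \emph{bridge} if
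\begin{itemize}
\item it has no chord between indices at distance at most $m$, and
\item no vertex off the path has a neighbor in each window.
\end{itemize}
We find bridges by depth-first search, in the manner of \citet{ks}.

\begin{lemma}\label{lem:dfs}
For large $n$, every set $U$ of at least $\ell+\eps n/10$ vertices contains a bridge.
\end{lemma}
\begin{proof}
Run depth-first search in $U$ with the following restriction. When the stack is $v_0,\dots,v_t$, call $v_j$ \emph{watched} if $j<t$ and either $t+1-j\le m$ or $j$ is a window index. Reject an unvisited neighbor of $v_t$ if it is adjacent to a watched vertex, or if it shares with a watched vertex a neighbor other than $v_t$. Push an unvisited neighbor that is not rejected, if there is one. Otherwise pop $v_t$. Restart from an unvisited vertex whenever the stack is empty.

A stack with $\ell+1$ vertices is a bridge, so suppose that none occurs. At most $6m$ vertices are watched at a time. By (R4), at most $6m(K+d/(\log n)^{2/3})=o(d)$ neighbors are rejected. So each popped vertex has $o(d)$ unvisited neighbors. When exactly $\lfloor\eps n/20\rfloor$ vertices have been popped, at least $\eps n/20$ are unvisited. Only $o(dn)$ edges join these two sets, contradicting (R3).
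\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}(b)]
\emph{Step 1: two reservoirs.} Independently, put each vertex in $U_0$ with probability $\eps/100K^2$, in $U_1$ with probability $D/d$, and otherwise in neither. Consider the event that the number of neighbors of a given vertex in $U_0$ or in $U_1$ is not within a factor two of its mean. It has probability at most $4e^{-D/8K}=o(d^{-2})$, and it depends on at most $K^2d^2$ other such events. By the Lov\'asz local lemma, we can fix $U_0,U_1$ so that none of these events occurs. Counting the edges at $U_0$ and $U_1$ gives $|U_0|\le\eps n/50$ and $|U_1|\le2K^2Dn/d=o(n)$.

\emph{Step 2: scattered bridges.} Take a maximal family of disjoint bridges outside $U_0\cup U_1$. By Lemma~\ref{lem:dfs} and \eqref{ell}, it is nonempty and has at least $n/5\ell$ members. Keep each member independently with probability $q=d^{-2-\eps/4}/\ell$, and let $k=\lceil12/\eps\rceil$. Then discard a kept bridge if, for the graph distance,
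\begin{itemize}
\item another kept bridge is within distance two of it, or
\item some vertex within distance two of it is also within distance two of $k$ other kept bridges.
\end{itemize}
A ball of radius two meets at most $Cd^2$ members of the family. So a kept bridge is discarded with probability at most $C\ell d^2q+C\ell d^2(Cd^2q)^k=o(1)$. We can therefore fix
\[
s=\lceil qn/10\ell\rceil
\]
bridges at mutual distance at least three, such that every vertex is within distance two of at most $k$ of them.

\emph{Step 3: the clusters.} Call a bridge vertex \emph{inner} if it is neither an endpoint $v_0,v_\ell$ nor a midpoint $v_{\ell/2}$. Among the vertices off the $s$ bridges, let $N_0$ be those adjacent to an inner vertex of an end window. Define $N_1$ likewise for middle windows. These two sets are disjoint. Let
\[
B=(U_1\setminus N_1)\cup N_0\cup\{\text{midpoints}\}.
\]
Let $A$ consist of the endpoints and of all vertices that are neither in $B$ nor on a bridge. Thus $N_1\subset A$. Since $d^2\le n$, we have $|B|\le|U_1|+Csmd\le CDn/d$. Hence
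\begin{equation}\label{ratio}
|B|/s\le C\ell^3d^{1+\eps/4}\log d .
\end{equation}

By (R4), a vertex of $A\cup B$ has at most $4mkK=o(D)$ neighbors in $N_0\cup N_1$. It is also adjacent to at most one bridge. So $G[A]$ has minimum degree at least $cd$, and $G[B]$ has all degrees in $[c_1D,CD]$ for some $c_1>0$.

By (R1), as in \eqref{lap}, the Laplacian of $G[A]$ has spectral gap at least $cd$. For $G[B]$, let $S\subset B$ with $|S|\le|B|/2$. Then $e(S,B\setminus S)\ge cD|S|$. This follows from (R2) if $p|S|\le c_1D/20$, and from (R3) otherwise. By Cheeger's inequality, the Laplacian of $G[B]$ has gap at least $cD\ge1$.

\emph{Step 4: the placement.} Put $A$ at angle $0$, put $B$ at angle $\pi$, and put each $v_t$ at angle $2\pi t/\ell$. The skeleton $H$ is the union of $G[A]$, $G[B]$ and the bridges. Its forces cancel everywhere except at the endpoints, where the residual is at most $\tau$. By the definitions of a bridge and of $N_0,N_1$, every edge outside $H$ is at least $m$ steps long.

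Let $\zeta=d^{-1-\eps/2}\ell^{-10}$. We claim that each edge outside $H$ has load at most $\zeta$, and that each edge from $A$ to $B$ has load at most $\zeta/d$. If $m=m_0$, this follows from \eqref{tiny}. Otherwise $m$ steps make an angle $\pi/2-o(1)$, so the two loads are at most $e^{-(1-o(1))\beta}$ and $e^{-(2-o(1))\beta}$. The claim follows from $\beta\ge(1+\eps)\log d$ and $\ell=e^{o(\beta)}$. We may therefore take
\[
\gamma=2\ell\zeta\ \text{ on }B,\qquad \gamma=Kd\zeta+\tau\ \text{ at the endpoints},\qquad\gamma=Kd\zeta\ \text{ elsewhere}.
\]

It remains to verify \eqref{apriori}. Let $|Lu|\le\gamma$, and let $L_A,L_B$ be the Laplacians of $G[A],G[B]$ with the weights of $L$. We use the following estimate. If $\mathcal L$ is a Laplacian on at most $n$ vertices with gap at least $\lambda$, and $y$ has mean $\bar y$, then
\begin{equation}\label{heat}
\max y\le\bar y+\frac{\osc y}n+\frac{2\log n}\lambda\max(\mathcal Ly).
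\end{equation}
To see this, write $y=e^{-T\mathcal L}y+\int_0^Te^{-t\mathcal L}\mathcal Ly\,dt$ with $T=2\lambda^{-1}\log n$, and recall that $e^{-t\mathcal L}$ is a stochastic matrix.

\emph{Step 5: control outside $A$.} Normalize $\max_Au=0$, and let $\kappa=K\ell^2d\zeta/c_*$. On each half of a bridge, compare $u$ with the harmonic function that has the same two boundary values. Their difference has weighted increments at most $K\ell d\zeta$ along each edge, so it is at most $\kappa$ in size. The half-bridge has resistance at most $\ell/c_*$. Hence, at a midpoint $i$ with $u_i>\kappa$, each bridge edge contributes at least $c_*(u_i-\kappa)/\ell$ to $(Lu)_i$. It follows that $y=(u-\kappa)_+$ satisfies, on $B$,
\[
L_By+\frac{c_*}\ell\,\one_{\rm midpoints}\,y\le2\ell\zeta .
\]
Multiply by $y$, sum over $B$, and use the gap of $L_B$:
\[
2\ell\zeta|B|\bar y\ \ge\ \frac{c_*}{\ell}\sum_{\rm midpoints}\big((y_i-\bar y)^2+y_i^2\big)\ \ge\ \frac{c_*s}{2\ell}\,\bar y^2 .
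\]
By \eqref{heat}, \eqref{ratio} and $\log n\le d$,
\[
\max y\le C\ell^2\zeta|B|/s+C\ell\zeta\log n=o(\tau).
\]
Also $\kappa=o(\tau)$. So $u\le\max_Au+o(\tau)$ on $B$, and then on the bridges. Applying the same argument to $-u$ gives
\begin{equation}\label{outside}
\osc u\le\osc_Au+o(\tau).
\end{equation}

\emph{Step 6: control on $A$.} The vector $g=L_Au$ satisfies $|g|\le\Omega:=2\tau+\osc u$ at the endpoints, and $|g|\le Kd\zeta$ elsewhere in $A$. Let $z_i=g_i/(L_A)_{ii}$ at the endpoints and $z_i=0$ elsewhere, so that $|z|\le C\Omega/d$. Each vertex is adjacent to at most two endpoints. Hence $|L_A(u-z)|\le Kd\zeta+C\Omega/d$ throughout $A$. Apply \eqref{heat} to $\pm(u-z)$ with $\lambda=cd\ge c\log n$. This gives
\[
\osc_Au\le Cd\zeta+C(2\tau+\osc u)/d .
\]
With \eqref{outside}, we get $\osc u=o(\tau)$. Lemma~\ref{lem:corr} gives a trap.
\end{proof}

\section{Conclusions and perspectives}

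Several questions remain open.
\begin{itemize}
\item (\textbf{Intermediate densities}) We have not located the first transition for $p=n^{-a}$ with $0<a\le1/2$. Theorem~\ref{thm:sparse}(a) still gives a lower bound, but the two-cluster construction breaks down once typical pairs of vertices have common neighbors.
\item (\textbf{Bounded degree}) Is the threshold for random $d$-regular graphs, with $d$ large and fixed, also asymptotic to $\log d$? Our construction uses $d\ge\log n$.
\item (\textbf{Worst-case expanders}) The best exponent in Theorem~\ref{thm:exp} lies between $1/2$ and $2/3$. What is it?
\item (\textbf{Basins}) Our traps attract sets of positive measure, which we have not estimated. Does a uniformly random initialization still synchronize with probability tending to one?
\end{itemize}

\appendix

\section{An isolated cluster: Lemma~\ref{lem:cluster}}\label{app:cluster}

We deduce the lemma by compactness from an exact statement. That statement includes the limit $\beta=\infty$, in which $\TT$ is replaced by $\RR$ and we set $F(x)=xe^{-x^2/2}$, $h=F'$ and $\tau=1$.

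\begin{lemma}\label{lem:rigid}
Let $\beta\in[0,\infty]$, and let $\nu$ be a nonzero positive measure with uniformly bounded mass on unit intervals. Assume that $\chi=F*\nu$ vanishes on the support of $\nu$, and that
\[
\iint h(x-y)(\alpha(x)-\alpha(y))^2\,d\nu\,d\nu\ge0
\]
for all continuous $\alpha$ with compact support. Then $\nu$ is a single atom.
\end{lemma}
\begin{proof}
If $\chi\equiv0$, then $h*\nu=0$ and the double integral equals $-2\iint h(x-y)\alpha(x)\alpha(y)\,d\nu\,d\nu$. This is negative for a narrow bump $\alpha\ge0$ at a point of the support. So the real-analytic function $\chi$ has isolated zeros, and $\nu=\sum_iq_i\delta_{x_i}$ has discrete support. Suppose that there are at least two atoms.

For $0\le\beta\le1$, \citet[Thm.~4 and Cor.~5]{crmb} prove that $f$ is benign on the complete graph with weights $w_{ij}=q_iq_j$, for any positive $q$. This is a contradiction.

Let $\beta>1$. Testing with a bump at one atom gives $\sum_{j\ne i}q_jh(x_i-x_j)\ge0$. Hence $\chi'(x_i)\ge q_i$, and every atom has another atom within distance $\tau$. Let $x_i<x_{i+1}$ be consecutive atoms, with gap $g_i$. Following \citet{pry}, integrate by parts using $\chi(x_i)=\chi(x_{i+1})=0$:
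\begin{equation}\label{pry}
q_i+q_{i+1}\le\chi'(x_i)+\chi'(x_{i+1})=\int_{x_i}^{x_{i+1}}\chi'''(x)\frac{(x-x_i)(x_{i+1}-x)}{g_i}\,dx\le\frac{g_i}4\int_{x_i}^{x_{i+1}}(h'')_+*\nu .
\end{equation}
We show below that $I=\int(h'')_+$ satisfies
\begin{equation}\label{I}
I\le3.54\sqrt\beta+1.38\quad(1<\beta<\infty),\qquad\qquad I\le3.54\quad(\beta=\infty).
\end{equation}

On the circle, no gap exceeds $\pi$, since otherwise the force on an atom bordering that gap would be nonzero. Divide \eqref{pry} by $g_i$ and sum over $i$. This gives $I\ge4/\tau+4/\pi>4\sqrt\beta+1.27$, contradicting \eqref{I}.

On the line, sum \eqref{pry} over the gaps of length at most $1$, with the weight $e^{-a|x|}$. Every atom borders such a gap, so
\[
\int e^{-a|x|}d\nu\le\frac{e^a}4\int e^{a|x|}(h'')_+(x)\,dx\int e^{-a|x|}d\nu .
\]
Letting $a\downarrow0$ gives $I\ge4$, again contradicting \eqref{I}.

\emph{Proof of \eqref{I}.} For finite $\beta$, $I$ is the total variation on $[0,\pi]$ of
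\[
J(x)=-h'(x)=\sin x\,(1+3\beta\cos x-\beta^2\sin^2x)E(x).
\]
With $t=\tan^2(x/2)$, direct computation gives
\begin{multline*}
(1+t)^4J'/E=(1+3\beta)+(2-16\beta-24\beta^2)t+(16\beta^3-38\beta)t^2\\+(24\beta^2-16\beta-2)t^3+(3\beta-1)t^4 .
\end{multline*}
For $\beta>1$ the coefficients change sign twice. By Descartes' rule, $J$ has at most two interior critical points. It vanishes at $0$ and $\pi$, so $I\le2(\max J-\min J)$.

Put $u=\sqrt\beta\sin x$. Since $\cos x\le1-\frac12\sin^2x$,
\[
J\le\sqrt\beta\,u(3-u^2)_+e^{-u^2/2}+u(1-\tfrac32u^2)_+\le1.39\sqrt\beta+0.32 .
\]
The two maxima are attained at $u^2=3-\sqrt6$ and $u^2=2/9$. Next put $z=2\beta(1-\cos x)$, so that $\sin x\le\min(1,\sqrt{z/\beta})$. Then
\[
-J=\sin x\,\big[\beta(z-3)+(-\tfrac14z^2+\tfrac32z-1)\big]e^{-z/2}\le0.38\sqrt\beta+0.37 .
\]
Here we maximized $\sqrt z(z-3)e^{-z/2}$ at $z=3+\sqrt6$, and $(-\frac14z^2+\frac32z-1)e^{-z/2}$ at $z=2$. This proves the first bound in \eqref{I}. For $\beta=\infty$ we have $J=x(3-x^2)e^{-x^2/2}$, so $I\le2(1.39+0.38)$.
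\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Suppose that $(\beta_k,\mu_k)$ are counterexamples with $\eta_k\to0$. We may assume $\beta_k\to\beta\in[0,\infty]$. Center an arc of maximal mass $M_k$ at $0$, and let $\nu_k=\mu_k/M_k$. If $\beta=\infty$, also dilate $(-\pi,\pi]$ by $1/\tau_k$ and use the kernels $F(\tau_kx)/\tau_k$ and $h(\tau_kx)$. These converge locally uniformly to the kernels defined above on $\RR$.

The measures $\nu_k$ have uniformly bounded mass on unit intervals. Along a subsequence, they converge vaguely to a measure $\nu$ that gives mass at least $1$ to the central closed arc. By the uniform tails \eqref{K1}, the convolutions of $\nu_k$ with the two kernels converge locally uniformly.

Since $M_k\ge\tau_k/\pi$, assumption (i) says that the force generated by $\nu_k$ is $O(\eta_k)$ outside a set of $\nu_k$-mass $O(\eta_k)$. So $F*\nu=0$ on the support of $\nu$. For a fixed compactly supported $\alpha$, assumption (ii) divided by $M_k^2$ has an error term $O(\eta_k)$. Thus $\nu$ satisfies the hypotheses of Lemma~\ref{lem:rigid}, and it is a single atom of mass at least $1$. After centering at that atom, vague convergence gives both conclusions of Lemma~\ref{lem:cluster} for large $k$. This is a contradiction.
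\end{proof}

\section{Synchronization for large $\beta$: Theorem~\ref{thm:cyc}}

The condition $\beta>\beta_k$ is equivalent to $k\tau<2\pi$. If instead $k\tau>2\pi$, the regular $k$-gon is critical for the $k$-cycle and $h>0$ on each of its edges, so it is a trap.

For the positive statement, let $\psi(x)=\tan(x/2)(\cos x-\beta\sin^2x)$. We claim that there is $\kappa>0$ such that
\begin{equation}\label{tangent}
\psi(x)\le\kappa(\tau-x)\qquad\text{for }0<x<\pi .
\end{equation}
Factor
\[
\psi(x)=(\cos x-\cos\tau)\,g(x),\qquad g(x)=\beta\sin x+\frac{\tan(x/2)}{1+\cos\tau},
\]
and let $\kappa=g(\tau)\sin\tau=\cos\tau+\frac{1-\cos\tau}{1+\cos\tau}\le1$. On $(0,\tau]$ we have $\sin x\le\sin\tau$ and $g(x)\le g(\tau)$. On $[\tau,\pi-\tau]$ both inequalities are reversed. This proves \eqref{tangent} up to $\pi-\tau$. Beyond that point, $t=\cos x\le0$ and $\beta(1-t^2)\le1$. Also
\[
-\psi'(x)=\frac1{1+t}-t+\beta(1-t)(1+2t).
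\]
This is at least $1$ if $t\ge-1/2$, and at least $2-t$ otherwise. So $-\psi'\ge\kappa$ there, and \eqref{tangent} follows.

Let $\theta$ be second-order critical and not synchronized. Add \eqref{C2} for $\alpha=\cos\theta$ and $\alpha=\sin\theta$, and drop the negative terms from antipodal edges. Since $h(x)(1-\cos x)=F(x)\psi(x)$, we get $\sum_eF_e\psi(|e|)\ge0$.

By Lemma~\ref{lem:gap}, whose proof allows positive weights, the circulation $(F_e)$ is nonzero. Each directed simple cycle $\Gamma$ in its decomposition has at most $k$ edges and total length at least $2\pi$. So \eqref{tangent} gives
\[
\sum_{e\in\Gamma}\psi(|e|)\le\kappa(k\tau-2\pi)<0 .
\]
Summing over the decomposition yields $\sum_eF_e\psi(|e|)<0$, a contradiction. \qed

\section{Critical connectivity: Theorem~\ref{thm:deg}}

Suppose that each vertex misses at most $a\tau n$ others, where $a$ is a small absolute constant. Then $G$ is connected. Let $\theta$ be second-order critical, with empirical measure $\mu$. Restoring the missing edges in \eqref{C1} gives $|F*\mu(\theta_i)|\le Ca\tau^2$ for all $i$. Restoring them in \eqref{C2} shows that the double integral in Lemma~\ref{lem:cluster}(ii) is at least $-Ca\tau\int\alpha^2d\mu$. So that lemma applies.

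The derivation of \eqref{y} and of $\one^\top y\ge Mn/2$ used nothing else about the graph. For $i\in X$ we have $y_i<0$, so
\[
0\ge(Wy)_i\ge Mn/2-C a\tau n>0 .
\]
Hence $X$ is empty. Every edge leaving $Z$ is then longer than $\tau$, so \eqref{C2} with $\alpha=\one_Z$ forces $Z=\emptyset$. By Lemma~\ref{lem:gap}, $\theta$ is synchronized.

For the example, let $m=\lfloor\tau n/4\pi\rfloor\ge1$, and let $\Lambda$ be a large constant. Join two elements of $\mathbb Z/n$ unless their cyclic distance lies in $(m,\Lambda m]$. Each vertex misses at most $2\Lambda m$ others, and the regular $n$-gon is critical by symmetry.

For nonconstant $\alpha$, let $T_j=\sum_i(\alpha_{i+j}-\alpha_i)^2$ and $\bar T=\frac1m\sum_{j=1}^mT_j>0$. The function $j\mapsto\sqrt{T_j}$ is even and subadditive. Averaging $T_j\le2T_i+2T_{j-i}$ over $1\le i\le m$ gives $T_j\le6\bar T$ for $1\le j\le m$. Hence $T_j\le6\lceil j/m\rceil^2\bar T$ for all $j\ge1$. In \eqref{C2}, the short edges contribute at least $cm\bar T$. By \eqref{K1}, the long edges contribute at least
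\[
-C\bar T\sum_{j>\Lambda m}(j/m)^2e^{-c(j/m)^2}.
\]
For $\Lambda$ large the total is positive, so the $n$-gon is a trap. \qed

\section{Properties of random graphs: Lemma~\ref{lem:rg}}\label{app:rg}

(R1) The degree bounds follow from Chernoff's inequality. By \citet[Thm.~5.2]{lr}, if $np\ge\log n$ then $\|W-\mathbb EW\|\le C\sqrt{np}$ with probability at least $1-1/n$. Finally, $\mathbb EW$ differs from $p\one\one^\top$ by $pI$.

(R2) Let $a=4ps+3\log d$, so that $eps/2a\le1/e$. For large $d$, the probability that some set of size $s$ spans at least $as$ edges is at most
\[
\Big[\frac{en}s\Big(\frac{eps}{2a}\Big)^a\Big]^s\le\Big[\frac{e^2d}{2a}\,e^{1-a}\Big]^s\le d^{-s}.
\]
Sum over $s\ge1$.

(R3) There are at most $d^{s+t}$ pairs of sets of sizes $s,t\ge40(\log d)/p$. Each fails with probability at most $e^{-pst/8}\le d^{-2.5(s+t)}$. Sum over $s,t\ge1$.

(R4) Some pair has $K$ common neighbors with probability at most $n^2(np^2)^K\le n^{2-2\eps K}$, which tends to zero for large $K$. For paths with three edges from $u$ to $v$, reveal both neighborhoods, which we may assume have size at most $Kd$. The number of paths is then dominated by twice a binomial variable of mean at most $K^2d^2p\le K^2dn^{-2\eps}$. That variable exceeds $t=\frac12d/(\log n)^{2/3}$ with probability at most $n^{-\eps t}$. Since $t\to\infty$, a union bound over $u,v$ completes the proof. \qed

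\end{document}
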